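# Limits of Natural Adaptation with a Prescribed Invertibility Margin for a Satellite-Mounted Manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Giordano, Cenedese and Serrani inverts an estimated inertia matrix, which a log-determinant update law keeps positive definite. This work asks whether the estimate can be kept above a prescribed lower bound, in all configurations, while the observation error and the adaptation rates still vanish for every physically consistent plant that exceeds the bound. An integral barrier achieves this along bounded motions. The customary constraint sets do not, in general. For every free-flying revolute arm, constraining the base and the arm separately loses an unbounded factor. For an explicit arm with 81 joints, no linear matrix inequality achieves the bound exactly, whatever its size and number of auxiliary variables. The reason is that the parameters giving this arm a positive definite inertia matrix do not form a spectrahedral shadow, whether the base is free or fixed. Finally, for arms with $n$ joints and binary-encoded data, approximating the best bound within a factor $2^n$ is NP-hard.

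## I. Introduction

A Space Manipulator System (SMS) often handles objects of poorly known inertia with actuators that may have degraded. Indirect adaptive control suits this situation, but it requires the inverse of an estimated inertia matrix. Giordano, Cenedese and Serrani [1] ensure that this inverse exists by using the natural adaptation law of [2], which keeps the estimate of each body physically consistent.

Physical consistency does not bound the inverse, and the bound implied by the Lyapunov function deteriorates with the initial errors. Since the inverse multiplies the observer gain, the obvious improvement is to prescribe a *margin*. The estimated inertia matrix should dominate a given multiple of a nominal one in every configuration, and convergence should be retained for every plant that exceeds this margin.

Positivity of the estimated inertia was identified as a central difficulty of indirect control in [3]. It has been enforced by bounds on the individual parameters [4], and by convex sets designed for two-link arms [5]. In [6], a determinant is kept above a threshold at the current configuration only. In identification, a sufficient link-by-link test for positive definiteness was given in [7] and written as a Linear Matrix Inequality (LMI) in [8]. The LMI for full physical consistency is due to [9], and the transfers of inertia between links that leave the dynamics unchanged are characterized in [10]. Recent work also audits the assembled inertia matrix directly over a domain of poses [11]. It does not appear to have been determined whether some larger LMI could be exact.

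This paper gives four results for serial revolute arms without joint limits.

1. Every margin can be enforced, along bounded motions, by a natural law whose barrier is an integral over the configurations (Proposition 1).
2. Product constraint sets, the type used in [1], lose an unbounded factor on plants with slender bodies. This holds for every free-flying arm, including the seven-joint arm of [1] (Proposition 3).
3. For an explicit 81-joint arm, positive definiteness in all configurations has no LMI description, even with auxiliary variables (Proposition 5). Consequently, every update law whose margin is certified by an LMI fails on an open set of physically consistent plants that exceed the margin (Proposition 6).
4. The margin of a physically consistent plant is NP-hard, in the weak sense, to approximate within a factor $2^n$ (Proposition 7).

The third result is the main one. Convex semialgebraic sets without an LMI description were first found by Scheiderer [12], and Proposition 4 adapts his sum-of-squares obstruction (see also [13]). The new step is to produce this obstruction inside the kinetic energy of a serial chain, where each body supplies only ten quadratic terms.

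Section II fixes the setting, and Section III introduces the model and the margin. Section IV treats the observer, Section V the LMI constraints, and Section VI the computational complexity. Section VII states what remains open.

## II. Assumptions and Notation

### A. System Assumptions

The SMS consists of a free-flying base (body $0$) and a serial arm (bodies $1,\dots,n$, with $n\ge1$). The bodies are rigid, the kinematics are known, gravity is neglected, and all $n+6$ degrees of freedom are actuated. The joints are revolute, and their angles $q$ range over the torus $\mathbb T^n$.

### B. Notation

For $j\ge1$, body $j$ carries a frame $\mathcal G_j$ whose $z$-axis is the axis of joint $j$. Each body also carries an output frame $\mathcal G_j^+$, which coincides with $\mathcal G_{j+1}$ when $q_{j+1}=0$. For the base, $\mathcal G_0=\mathcal G_0^+$, and $\mathcal G_n^+$ is a tool frame. Other conventions change the inertial parameters by an invertible linear map and do not affect the results.

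The linear and angular velocities of body $j$ in $\mathcal G_j$ are $v_j$ and $\omega_j$. A superscript $+$ refers to the output frame. It is convenient to write

$$W=\omega_x+\mathrm i\omega_y,\qquad U=v_x+\mathrm iv_y,\qquad \Omega=\omega_z,\qquad H=v_z .$$

With $\chi=\exp(-\mathrm iq_{j+1})$, a joint imposes

$$W_{j+1}=\chi W_j^+,\quad U_{j+1}=\chi U_j^+,\quad H_{j+1}=H_j^+,\quad \Omega_{j+1}=\Omega_j^++\dot q_{j+1}. \tag{1}$$

Thus the phase $\chi$ and the rate $\Omega_{j+1}$ can be chosen freely at each joint. The generalized velocity is $\nu=(v_0,\omega_0,\dot q)$, and a pair $(q,\nu)$ is called a *motion*. The dual cone of a set $\mathcal Z$ is $\mathcal Z^*=\{\ell:\ell^Tz\ge0\ \forall z\in\mathcal Z\}$.

## III. System Dynamics

As in [1], the plant is

$$M(q,\theta)\dot\nu+C(q,\nu,\theta)\nu=\operatorname{diag}(\lambda)u , \tag{2}$$

with constant efficiencies $\lambda\in\Lambda=[\lambda_{\min},1]^{n+6}$, where $0<\lambda_{\min}\le1$. The matrices $M$ and $C$ are smooth and linear in $\theta\in\mathbb R^{10(n+1)}$, and $\dot M-2C$ is skew-symmetric.

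### A. Linear Formulation of the Kinetic Energy

The block $\theta_j$ contains the mass $m_j$, the first moment $h_j$ and the rotational inertia $I_j$ about the origin of $\mathcal G_j$. The energy regressor $\Phi(q,\nu)$ is defined by

$$\nu^TM(q,\theta)\nu=\sum_{j=0}^n\Big(m_j|v_j|^2+2h_j^T(v_j\times\omega_j)+\omega_j^TI_j\omega_j\Big)=\theta^T\Phi(q,\nu). \tag{3}$$

The physically consistent parameters form the open convex cone $\mathcal P$ defined by [9]

$$f(\theta_j)=\begin{bmatrix}\frac12\operatorname{tr}(I_j)\mathbb I-I_j&h_j\\ h_j^T&m_j\end{bmatrix}\succ0,\qquad j=0,\dots,n .$$

For $\theta\in\mathcal P$, the matrix $M(q,\theta)$ is positive definite for all $q$. Let

$$\mathcal K=\{\theta:M(q,\theta)\succeq0\ \forall q\},\qquad \mathcal N=\{\theta:M(q,\theta)=0\ \forall q\}.$$

The vectors $\Phi(q,\nu)$ with $|\nu|=1$ form a compact set on which every $\theta\in\mathcal P$ is positive. The convex cone that they generate is therefore closed, so

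$$\mathcal K^*=\operatorname{cone}\{\Phi(q,\nu):(q,\nu)\text{ a motion}\}. \tag{4}$$

### B. Invertibility Margin

Fix a nominal model $\theta^\circ\in\mathcal P$. The *margin* of $\theta$ is the continuous concave function

$$\mu(\theta)=\max\{\beta:M(q,\theta)\succeq\beta M(q,\theta^\circ)\ \forall q\}.$$

If $\mu(\theta)\ge\alpha>0$, then $M(q,\theta)^{-1}\preceq\alpha^{-1}M(q,\theta^\circ)^{-1}$. The plants of interest form the open convex set

$$\mathcal D_\alpha=\{\theta\in\mathcal P:\mu(\theta)>\alpha\}.$$

A nonempty set $\mathcal R$ of parameters *certifies the margin* $\alpha$ if $\mu\ge\alpha$ on $\mathcal R$. Its elements need not be physically consistent.

### C. Sets Described by LMIs

A *spectrahedral shadow*, or simply a shadow, is a set

$$\mathcal Z=\{\pi(\eta):F(\eta)\succeq0\},$$

where $\pi$ and the symmetric matrix $F$ are affine in a finite-dimensional variable $\eta$. Affine images, sums and finite intersections of shadows are shadows. Strict LMIs are included, since $F\succ0$ holds exactly when $\begin{bmatrix}F&\mathbb I\\ \mathbb I&G\end{bmatrix}\succeq0$ for some $G$. In particular, the domain of every log-determinant barrier is a shadow.

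For a nonempty shadow, $F$ can be assumed positive definite at some point, by restricting $\eta$ to the affine hull of the feasible set and removing the common kernel. After a scalar block equal to $1$ is appended to $F$, semidefinite duality gives

$$\ell\in\mathcal Z^*\iff \exists B\succeq0:\ \ \ell^T\pi(\eta)=\operatorname{tr}(F(\eta)B)\ \text{ for all }\eta. \tag{5}$$

Hence the dual cone of a shadow is a shadow.

## IV. Adaptive Observer with a Prescribed Margin

### A. Adaptive Observer

With $e=\nu-\hat\nu$ and $K\succ0$, the observer of [1] is

$$M(q,\hat\theta)\dot{\hat\nu}+C(q,\nu,\hat\theta)\hat\nu=\operatorname{diag}(\hat\lambda)u+Ke. \tag{6}$$

Its regressor $Y$ is defined by $Y\vartheta=M(q,\vartheta)\dot{\hat\nu}+C(q,\nu,\vartheta)\hat\nu$ for all $\vartheta$.

An *update law* is any rule, together with its initialization, that produces locally absolutely continuous estimates. The following terms are used throughout.

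- The law is *confined to* $\mathcal R$ if $\hat\theta(t)\in\mathcal R$ and $\hat\lambda(t)\in\Lambda$ at all times.
- The law *succeeds* on a plant if, along every trajectory with bounded $\nu$ and bounded continuous $u$, the estimates exist and are bounded on $[0,\infty)$, and $e$, $\dot{\hat\theta}$ and $\dot{\hat\lambda}$ tend to zero.

For gradient laws with bounded gains and regressors, the last two limits follow from $e\to0$.

To enforce a margin $\alpha>0$, define on $\mathcal D_\alpha$

$$\Psi(\theta)=-\sum_{j=0}^n\log\det f(\theta_j)+\log\int_{\mathbb T^n}\big(\det M(q,\theta-\alpha\theta^\circ)\big)^{-n}dq .$$

For $\gamma>0$, select

$$\dot{\hat\theta}=-\gamma\,\nabla^2\Psi(\hat\theta)^{-1}Y^Te,\qquad \dot{\hat\lambda}=\operatorname{Proj}\{\gamma\operatorname{diag}(u)e\}, \tag{7}$$

where $\operatorname{Proj}$ cancels the components that point out of the box $\Lambda$. The analysis follows the Bregman argument of [1], [2], [14].

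**Proposition 1.** *Let $\hat\theta(0)\in\mathcal D_\alpha$ and $\hat\lambda(0)\in\Lambda$. For every plant $(\theta,\lambda)\in\mathcal D_\alpha\times\Lambda$, the law (7) is confined to $\mathcal D_\alpha$ and succeeds.*

*Proof.* The first term of $\Psi$ has a positive definite Hessian. The second is convex by Hölder's inequality, because its integrand is log-convex.

If $\mu(\bar\theta)=\alpha$, then $\det M(q,\bar\theta-\alpha\theta^\circ)$ vanishes at some $\bar q$ and is $O(|q-\bar q|)$. The function $|q-\bar q|^{-n}$ is not integrable in dimension $n$. By Fatou's lemma, $\Psi$ tends to infinity as $\bar\theta$ is approached.

Let $\tilde\theta=\theta-\hat\theta$, $g=\nabla\Psi(\hat\theta)$ and $D=\Psi(\theta)-\Psi(\hat\theta)-g^T\tilde\theta$. A bound on $D$ confines $\hat\theta$ to a compact subset of $\mathcal D_\alpha$, for two reasons.

First, $D\ge\sum(s-\log s-1)$, where $s$ ranges over the eigenvalues of the matrices $f(\hat\theta_j)^{-1}f(\theta_j)$. This confines $\hat\theta$ to a compact subset of $\mathcal P$.

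Second, take a closed ball of radius $r$ about $\theta$ inside $\mathcal D_\alpha$. Convexity gives

$$r|g|\le D+\max_{|\delta|\le r}\Psi(\theta+\delta)-\Psi(\theta).$$

Thus $g$ is bounded, and $\Psi(\hat\theta)\le\Psi(\theta)-g^T\tilde\theta$ is bounded above. This keeps $\hat\theta$ away from $\{\mu=\alpha\}$.

With $\tilde\lambda=\lambda-\hat\lambda$, equations (2) and (6) yield

$$M(q,\theta)\dot e+C(q,\nu,\theta)e+Ke=\operatorname{diag}(u)\tilde\lambda-Y\tilde\theta .$$

By (7), $\dot D=\gamma\tilde\theta^TY^Te$ and $\tilde\lambda^T\dot{\hat\lambda}\ge\gamma\tilde\lambda^T\operatorname{diag}(u)e$. Hence

$$V=\tfrac12e^TM(q,\theta)e+\tfrac1{2\gamma}|\tilde\lambda|^2+\tfrac1\gamma D$$

satisfies $\dot V\le-e^TKe$. The solution therefore stays in a compact set and exists for all time, and $e$ is square integrable. Since $\nu$ and $u$ are bounded, so are $Y$ and $\dot e$. Barbalat's lemma gives $e\to0$, and (7) gives the remaining limits. ∎

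### B. A Necessary Condition

Call $\theta$ *coupled* if the graph of the nonzero entries of $M(0,\theta)$ is connected. The entries joining different Cartesian components of $v_0$ and $\omega_0$ are nonzero linear forms in $\theta$. Each $\dot q_j$ is also joined to some component of $\omega_0$ by a nonzero form, as is seen by taking $I_n=\mathbb I$ and all other parameters zero. These edges form a connected graph, so the coupled parameters are open and dense.

From now on, the plant has healthy actuators, $\lambda=(1,\dots,1)$. The estimate $\hat\lambda$ may still vary in $\Lambda$.

**Proposition 2.** *Let $\mathcal R$ certify a positive margin. If a law confined to $\mathcal R$ succeeds on a coupled plant $\theta\in\mathcal P$, then $r-c\theta\in\mathcal N$ for some $r\in\overline{\mathcal R}$ and some $c\in(0,1]$.*

*Proof.* The entries of the matrices $M(\cdot,\vartheta)$ span a finite-dimensional space of functions. Choose finitely many configurations $q^k$ such that a function in this space is determined by its values at them.

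Choose a smooth periodic trajectory $(q(t),\nu(t))$ that passes through $q=q^k$, $\nu=0$, $\dot\nu=\mathbf e_l$, for every $k$ and every basis vector $\mathbf e_l$. By (2), it is generated by a smooth periodic input.

The estimates are bounded and their derivatives tend to zero. Along a subsequence of periods they therefore converge uniformly to constants $(r,\bar\lambda)\in\overline{\mathcal R}\times\Lambda$. On these periods $\hat\nu\to\nu$ uniformly. Since $M(q,r)\succ0$, equation (6) shows that $\dot{\hat\nu}$ also converges uniformly, and its limit must be $\dot\nu$.

At the chosen instants, the limit of (6) gives $M(q^k,r)=\operatorname{diag}(\bar\lambda)M(q^k,\theta)$. This identity then holds for every $q$. Both inertia matrices are symmetric and $\theta$ is coupled, so all entries of $\bar\lambda$ equal one number $c\in(0,1]$. ∎

### C. Separate Constraints on the Base and the Arm

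Write $\theta=(\theta_b,\theta_a)$ for the parameters of the base and of the arm. The next result covers arbitrary link-by-link constraints, whether convex or not.

**Proposition 3.** *For every arm and all $0<\alpha\le\beta$, there are two plants $\theta^+,\theta^-\in\mathcal D_\beta$ with the following property. If $\mathcal R=\mathcal R_b\times\mathcal R_a$ certifies the margin $\alpha$, then no law confined to $\mathcal R$ succeeds on both.*

*Proof.* In the frame $\mathcal G_0$, consider the mirror-image lines

$$L_\pm=\{(d,0,0)+s(0,1,\pm1):s\in\mathbb R\}.$$

Choose $d>0$ so that neither line is a joint axis at $q=0$. Let $\Phi^\pm=(\Phi_b^\pm,\Phi_a^\pm)$ correspond to the rigid rotation of the whole system about $L_\pm$ at $q=0$, with

$$\omega_0=(0,1,\pm1),\qquad v_0=d\,(0,\mp1,1). \tag{8}$$

Define $\bar\theta^\pm$ by making the base a thin rod on $L_\pm$, and every link a thin rod that lies on $L_\mp$ when $q=0$.

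These models have positive margin. Indeed, a rod has zero kinetic energy only if its velocity is a rotation, possibly zero, about its own line. By (1), $\operatorname{Re}(\overline WU)$ is the same for bodies $0$ and $1$. By (8), this quantity has opposite signs for nonzero rotations about $L_+$ and $L_-$. In a motion of zero energy, both bodies are therefore at rest. Body $2$ can then only turn about its joint axis, which is not the line of its rod, so it is at rest as well. Induction gives $\nu=0$. After the masses are scaled, $\mu(\bar\theta^\pm)>\beta$.

Set $\ell^\pm=(\Phi_b^\pm,\Phi_a^\mp)$, so that $(\ell^\pm)^T\bar\theta^\pm=0$.

Both vectors $\ell^\pm$ are orthogonal to $\mathcal N$. To see this, let $\delta\in\mathcal N$. The rate $\Omega_0$ can be changed without changing the velocity of any link, so $\delta_b^T\Phi_b$ does not depend on $\Omega_0$. Once $\Omega_0$ is set to zero in (8), both signs give the same $|v_0|^2$, $v_0\times\omega_0$ and $\omega_0$. Hence $\delta_b^T\Phi_b^+=\delta_b^T\Phi_b^-$, and $\delta^T\ell^\pm=\delta^T\Phi^\mp=0$.

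Let $\varepsilon=\frac\alpha2(\theta^\circ)^T(\Phi^++\Phi^-)>0$. The rod models lie in $\overline{\mathcal P}$, so there are coupled plants $\theta^\pm\in\mathcal D_\beta$ with $(\ell^\pm)^T\theta^\pm<\varepsilon$.

If a law succeeds on both, Proposition 2 gives $r^\pm\in\overline{\mathcal R}$ with $(\ell^\pm)^Tr^\pm<\varepsilon$. Adding these inequalities and regrouping yields

$$(r_b^+,r_a^-)^T\Phi^++(r_b^-,r_a^+)^T\Phi^-<2\varepsilon .$$

Both mixed vectors belong to the product set $\overline{\mathcal R}$, so they have margin at least $\alpha$. The left-hand side is then at least $2\varepsilon$, a contradiction. ∎

## V. Constraints Given by Linear Matrix Inequalities

Proposition 3 leaves open the possibility of an exact LMI that couples all the bodies. To exclude it, a cone of rational functions is first shown not to be a shadow. That cone is then extracted from the kinetic energy of an arm.

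### A. A Cone of Rational Functions

Let $Q=[0,1]\times[-1,1]$. Given $\rho_0,\dots,\rho_6\in(0,1]$ and $b_0,\dots,b_6>1$, let $\psi:Q\to\mathbb R^{28}$ have the components

$$\psi_{kl}(z)=\frac1{(z_2-b_l)^2+\rho_k^2z_1},\qquad k,l\ge0,\quad k+l\le6 .$$

**Proposition 4.** *The constants can be chosen so that $\mathcal C=\{c:c^T\psi\ge0\text{ on }Q\}$ is not a shadow.*

*Proof. Step 1: approximation of polynomials.* Take $\rho_k^2=(k+1)\tau$ and $1/b_l=(l+1)\sigma$, with $\tau,\sigma>0$ small. Let $a,d\ge0$ be integers with $a+d\le6$.

For fixed $l\le d$, form the divided difference of $\psi_{0l},\dots,\psi_{al}$ with respect to $\rho^2$. As $\tau\to0$, it tends to a nonzero constant multiple of

$$z_1^a(1-z_2/b_l)^{-2a-2}.$$

Next form the divided difference of the displayed functions, for $l=0,\dots,d$, with respect to $1/b$. As $\sigma\to0$, it tends to $\binom{2a+d+1}{d}z_1^az_2^d$. Both limits hold in $C^7(Q)$, because the functions are jointly analytic in $z$ and the parameter.

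Let $\Pi$ be the space of polynomials of degree at most six, with a fixed norm. Given $\delta>0$, choose first $\sigma$ and then $\tau$ small enough. This provides a linear map $L$ from $\Pi$ into the span of the $\psi_{kl}$ such that

$$\|LP-P\|_{C^7(Q)}\le\delta\|P\|\qquad\text{for all }P\in\Pi. \tag{9}$$

*Step 2: nonnegative functions.* The Motzkin form $z_1^4z_2^2+z_1^2z_2^4+t^6-3z_1^2z_2^2t^2$ is nonnegative but is not a sum of squares, and the sums of squares of a given degree form a closed cone [15]. Adding $\varepsilon(|z|^2+t^2)^3$, with a small fixed $\varepsilon>0$, gives a sextic form $p$ that is not a sum of squares and satisfies $p(z,t)\ge\varepsilon|z|^6$.

Let $T_\xi$ denote the Taylor polynomial of order six at $\xi\in Q$. By (9), $T_\xi L$ differs from the identity of $\Pi$ by $O(\delta)$, uniformly in $\xi$. For small $\delta$ and $0<t\le1$, define

$$g_{\xi,t}=L\,(T_\xi L)^{-1}p(\,\cdot-\xi,t).$$

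This function has Taylor polynomial $p(\,\cdot-\xi,t)$ at $\xi$. By (9), its seventh derivatives are $O(\delta)$, uniformly in $\xi$ and $t$. Since $Q$ is convex,

$$|g_{\xi,t}(z)-p(z-\xi,t)|\le C_0\,\delta\,|z-\xi|^7\qquad(z\in Q), \tag{10}$$

where $C_0$ does not depend on $\delta$, $\xi$ or $t$. Fix $\delta$ so that also $C_0\delta\operatorname{diam}Q\le\varepsilon$. Then every $g_{\xi,t}$ is nonnegative on $Q$.

*Step 3: contradiction.* Suppose that $\mathcal C=\{\pi(\eta):F(\eta)\succeq0\}$, normalized as in (5). Since $\psi(z)\in\mathcal C^*$, there are matrices $B(z)\succeq0$ such that, whenever $F(\eta)\succeq0$,

$$\pi(\eta)^T\psi(z)=\operatorname{tr}(F(\eta)B(z))=\|F(\eta)^{1/2}B(z)^{1/2}\|_F^2 .$$

Every $g_{\xi,t}$ is thus a sum of squares of elements of one finite-dimensional space $\mathcal U$, spanned by the entries of $B^{1/2}$.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on $Q$ is analytic on a dense open subset [16]. Hence $B$, and an interior point $\xi$ of $Q$, can be chosen so that all elements of $\mathcal U$ are analytic near $\xi$.

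Choose a basis $u_1,\dots,u_m$ of their germs at $\xi$ that is adapted to the order of vanishing. The lowest homogeneous terms $P_s$ of the $u_s$, of degrees $d_s$, are then linearly independent. As $t\to0$, the vector $\mathbf u_t(z)$ with entries $t^{-d_s}u_s(\xi+tz)$ converges uniformly on the unit disc to $\mathbf P=(P_1,\dots,P_m)$. By (10), there are matrices $G_t\succeq0$ with

$$\mathbf u_t(z)^TG_t\mathbf u_t(z)=t^{-6}g_{\xi,t}(\xi+tz)=p(z,1)+O(t).$$

Integrate this identity over the disc. The Gram matrix of $\mathbf u_t$ has a positive definite limit, so $G_t$ stays bounded. A limit point $G\succeq0$ satisfies $p(z,1)=\mathbf P(z)^TG\,\mathbf P(z)$.

Thus $p(z,1)$ is a sum of squares of polynomials, necessarily of degree at most three. Homogenization contradicts the choice of $p$. ∎

### B. Construction of the Arm

Two types of link are used. In a *straight* link $\mathsf S$, the output frame is translated by one unit along $x$. In a *turning* link $\mathsf T$, it is rotated by $\pi/2$ about $x$. Their Denavit–Hartenberg lengths and twists are $(1,0)$ and $(0,\pi/2)$, with zero offsets. Their velocity maps satisfy

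$$\begin{aligned}
\mathsf S:&\quad W^+=W,&&U^+=U+\mathrm i\Omega,&&H^+=H-\operatorname{Im}W,\\
\mathsf T:&\quad W^+=\operatorname{Re}W+\mathrm i\Omega,&&U^+=\operatorname{Re}U+\mathrm iH,&&H^+=-\operatorname{Im}U .
\end{aligned} \tag{11}$$

Read from the base, the arm is

$$\mathsf{TSTS}\ \prod_{k=0}^{6}\Big(\mathsf{ST}\,(\mathsf{SS})^{7-k}\,\mathsf T\Big). \tag{12}$$

It has $4+21+56=81$ links.

**Proposition 5.** *Let the first 81 links of the arm be given by (12). Then none of the sets $\mathcal K$, $\mathcal K^*$ and $\{\theta:M(q,\theta)\succ0\ \forall q\}$ is a shadow. The same holds for the $n\times n$ inertia matrix of the arm on a fixed base.*

*Proof.* The first and third sets both have the dual cone $\mathcal K^*$. It therefore suffices to assume that $\mathcal K^*$ is a shadow and to deduce that the cone $\mathcal C$ of Proposition 4 is one.

*Step 1: imposing equations on the motions.* Call a function on a set $\mathcal X$ of motions *available* if it equals $\theta^T\Phi$ on $\mathcal X$ for some $\theta$, physical or not. The available functions form a linear space, and they remain available when $\mathcal X$ shrinks. By (3), they include, for each body,

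$$|U|^2+H^2,\qquad \Omega\operatorname{Im}U-H\operatorname{Im}W, \tag{13}$$

and all quadratic forms in $(\operatorname{Re}W,\operatorname{Im}W,\Omega)$.

If $|g|^2=\theta^T\Phi$ on $\mathcal X$, then

$$\operatorname{cone}\Phi(\mathcal X\cap\{g=0\})=\operatorname{cone}\Phi(\mathcal X)\cap\theta^\perp .$$

Hence an equation $g=0$ can be imposed whenever $|g|^2$ is available, and the generated cone remains a shadow. Starting from (4), equations will be imposed link by link.

The *state* at a joint is written $[w,\zeta,h]$ if $w\ge0$ and $(W,U,H)=(\chi w,\chi\zeta,h)$ for some phase $\chi$. By (1), the state passes through a joint unchanged, and the next link may choose $\chi$ and $\Omega$ freely.

*Step 2: creating two free variables.* Impose $v_0=\omega_0=0$. By (11), link 1 outputs $[w,0,0]$, where $w=|\dot q_1|$ is arbitrary and $w^2$ is available.

On link 2, impose $\Omega=0$. Its output is $[w,0,h]$, where $h=-\operatorname{Im}W$ takes any value in $[-w,w]$.

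On link 3, impose $\operatorname{Re}W=0$ and $\Omega=\operatorname{Im}W$. Then $W=W^+=\pm\mathrm iw$ and $U^+=\mathrm ih$, so the output is $[w,y,0]$ with $y=\pm h$. Since $U=0$ on this link, (13) shows that $y^2=H^2$ and $wy=H\operatorname{Im}W$ are available.

On link 4, impose $\Omega=0$. Its output is $[w,y,x]$, with $x=-\operatorname{Im}W$.

At this point every triple with $|x|,|y|\le w$ occurs, no other triple occurs, and

$$w^2,\quad wy,\quad y^2,\quad x^2\quad\text{are available.} \tag{14}$$

The remaining equations will be solvable for every such triple. If $w=0$, all states and recorded values below vanish. The calculations are therefore written for $w>0$.

*Step 3: three operations.*

**Scaling** uses a link $\mathsf S$. Suppose that the input is $[w,\zeta,h]$, that $h^2$ is available, and that $|(1-\kappa)h|\le w$ for a constant $\kappa$. Impose $\Omega=0$, which makes $H\operatorname{Im}W$ available by (13). Then impose

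$$\operatorname{Im}W-(1-\kappa)H=0.$$

The square of the left-hand side is available, and a suitable phase solves the equation. The output is $[w,\zeta,\kappa h]$.

**Swapping** uses a link $\mathsf T$. Impose $\operatorname{Im}W=\Omega=0$, so that $\chi=\pm1$. The input $[w,\zeta,h]$ becomes

$$[w,\ \operatorname{Re}\zeta\pm\mathrm ih,\ \mp\operatorname{Im}\zeta].$$

**Probing** uses two links $\mathsf{SS}$. Suppose that the input is

$$[w,\ y'\pm\mathrm i\rho_kx,\ 0],\qquad y'=\epsilon y+\beta w. \tag{15}$$

Here $\epsilon\in\{1,-1\}$ and $\beta$ are constants, whereas the sign $\pm$ may depend on the motion. Given an index $l$, put $c=\beta+\epsilon b_l$. On the first link, let

$$\Delta=U-cW=\chi\big(\epsilon(y-b_lw)\pm\mathrm i\rho_kx\big).$$

By (14), $|\Delta|^2$ is available. Since $H=0$, (13) makes $\Omega\operatorname{Im}U$ available, and hence also $\Omega\operatorname{Im}\Delta$. Therefore

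$$|2\Delta+\mathrm i\Omega|^2=4|\Delta|^2+4\Omega\operatorname{Im}\Delta+\Omega^2$$

is available, and $2\Delta+\mathrm i\Omega=0$ can be imposed.

This equation is solved by choosing $\chi$ so that $\Delta$ is imaginary, and then choosing $\Omega$. In every solution, $\operatorname{Re}\Delta=0$ determines the available function

$$(\operatorname{Re}W)^2=\frac{w^2\rho_k^2x^2}{(y-b_lw)^2+\rho_k^2x^2}=w^2\rho_k^2\,z_1\,\psi_{kl}(z),\qquad z=\Big(\frac{x^2}{w^2},\frac yw\Big). \tag{16}$$

This is the value *recorded* by the probe.

The first link outputs $U^+=U-2\Delta=2cW-U$ and $H^+=-\operatorname{Im}W$. Since $(H^+)^2$ is available and $|H^+|\le w$, the second link can perform a scaling with $\kappa=0$. The state then has the form (15) again, with $y'$ replaced by $2cw-y'$.

*Step 4: running the chain.* Put $\rho_{-1}=1$. By induction, block $k$ of (12) receives a state $[w,y',\pm\rho_{k-1}x]$, with $y'$ as in (15), and acts as follows.

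- Its first link scales by $\rho_k/\rho_{k-1}$. This is allowed by (14) and by $|\rho_{k-1}-\rho_k||x|\le w$.
- Its second link swaps, which produces (15).
- The next $7-k$ pairs of links probe with $l=0,\dots,6-k$.
- Its last link swaps again, which produces the input of block $k+1$.

Any links after the first 81 are left free.

*Step 5: conclusion.* The remaining motions generate a shadow. The 28 recorded values (16) are linear functions of $\Phi$. After division by the constants $\rho_k^2$, they map this shadow onto

$$\operatorname{cone}\{z_1\psi(z):z\in Q\}.$$

By continuity of $\psi$ at $z_1=0$, the dual of this cone is $\mathcal C$. Thus $\mathcal C$ is a shadow, contrary to Proposition 4.

For a fixed base, the cone corresponding to (4) is generated by the motions with $v_0=\omega_0=0$. The same argument applies from Step 2 onward. ∎

### C. Consequence for Adaptation

The cone $\mathcal K$ contains unphysical models. However, $\mathcal D_\alpha$ has the shape of this cone near $\alpha\theta^\circ$, so the obstruction also affects physical plants.

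**Proposition 6.** *Consider an arm as in Proposition 5, any $\theta^\circ\in\mathcal P$ and any $\alpha>0$. Let $\mathcal R$ be a shadow that certifies the margin $\alpha$. Then every neighborhood of $\alpha\theta^\circ$ contains a nonempty open subset of $\mathcal D_\alpha$ on which no law confined to $\mathcal R$ succeeds. In particular, $\mathcal D_\alpha$ is not a shadow.*

*Proof.* The set

$$\mathcal Z=(\mathcal R-\alpha\theta^\circ)+\mathcal N+\{s\theta^\circ:s\ge0\}$$

is a shadow contained in $\mathcal K$. Hence $\mathcal Z^*$ is a shadow containing $\mathcal K^*$. By Proposition 5, there is a vector $\ell\in\mathcal Z^*\setminus\mathcal K^*$. It satisfies

$$\ell\perp\mathcal N,\qquad \ell^Tr\ge\alpha\,\ell^T\theta^\circ\ge0\quad\text{for all }r\in\overline{\mathcal R}. \tag{17}$$

Choose $\delta\in\mathcal K$ with $\ell^T\delta<0$. After a small multiple of $\theta^\circ$ is added, $\mu(\delta)>0$ holds as well. For all small $s>0$, the vector $\alpha\theta^\circ+s\delta$ belongs to $\mathcal D_\alpha$. Consequently, the coupled plants in $\mathcal D_\alpha$ with

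$$\ell^T\theta<\alpha\,\ell^T\theta^\circ \tag{18}$$

form an open set that meets every neighborhood of $\alpha\theta^\circ$.

If a law confined to $\mathcal R$ succeeded on one of them, Proposition 2 and (17) would give $c\,\ell^T\theta\ge\alpha\,\ell^T\theta^\circ\ge0$ with $0<c\le1$. This contradicts (18).

The last assertion follows by taking $\mathcal R=\mathcal D_\alpha$ and applying Proposition 1. ∎

## VI. Complexity Study

The remaining question is whether the margin can be estimated efficiently by other means. The reduction below uses the ruler-folding idea of [17]. It starts from PARTITION, the NP-complete problem of deciding whether given positive integers $a_1,\dots,a_n$ satisfy $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j$ [18].

**Proposition 7.** *Consider free-flying arms with parallel joint axes and integer link lengths. Let $f(\theta_j^\circ)=\mathbb I$, and let $\theta\in\mathcal P$ be rational, with all data encoded in binary. It is NP-hard to distinguish $\mu(\theta)=2^{-n}$ from $\mu(\theta)>1$.*

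*Proof.* Use straight links of lengths $a_1,\dots,a_n$, and put $A=\sum_ja_j$. In every motion, all $|W_j|$ equal one number $w$, and

$$H_n^+=H_0-\sum_{j=1}^na_j\operatorname{Im}W_j . \tag{19}$$

Define $\theta^*$ by

$$E=(\theta^*)^T\Phi=|v_0|^2+|v_n^+|^2+\sum_{j=0}^n\big((\operatorname{Re}W_j)^2+\Omega_j^2\big).$$

The first two terms come from point masses. Each term of the sum contributes $\operatorname{diag}(0,1,0,0)$ to $f(\theta_j^*)$. Thus $f(\theta_j^*)\succeq0$ for all $j$.

If a partition exists, take $v_0=0$, $W_0=\mathrm i$, $W_j=\mathrm i\sigma_j$ and all $\Omega_j=0$. Then $E=0$, so $\mu(\theta^*)=0$.

If no partition exists, consider any motion and choose signs with $\sigma_j\operatorname{Im}W_j\ge0$. Then

$$|\operatorname{Im}W_j-\sigma_jw|\le|\operatorname{Re}W_j|\le\sqrt E.$$

By (19) and integrality,

$$w\le w\Big|\sum_j\sigma_ja_j\Big|\le(A+2)\sqrt E .$$

It follows that $|\omega_j|\le(A+3)\sqrt E$ and $|v_j|\le|v_0|+A\max_k|\omega_k|\le(A+3)^2\sqrt E$. With $N=3(n+1)(A+3)^4$, this gives

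$$(\theta^\circ)^T\Phi=\sum_{j=0}^n\big(|v_j|^2+2|\omega_j|^2\big)\le NE .$$

Hence $\mu(\theta^*)\ge1/N$.

The vector $\theta=N\theta^*+2^{-n}\theta^\circ$ belongs to $\mathcal P$ and is computable in polynomial time. Its margin is $N\mu(\theta^*)+2^{-n}$. This equals $2^{-n}$ if a partition exists, and exceeds $1$ otherwise. ∎

Unless P = NP, no family of constraint sets with $\mathcal D_1\subseteq\mathcal R\subseteq\{\mu>2^{-n}\}$ therefore has a polynomial-time membership test for all these arms.

## VII. Conclusions

Along bounded motions, the invertibility guarantee of [1] can be strengthened to any prescribed margin without losing any physically consistent plant that exceeds it. The law given here does so by means of an integral over the configurations. Product constraints cannot replace it for any free-flying arm, even if a constant factor is conceded. LMI constraints cannot replace it exactly for the arm (12), and approximating the margin is NP-hard in general.

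The lower bounds concern constraint sets that certify the margin in all configurations. They do not cover laws that act only at the current configuration, such as [6]. Proposition 6 does not exclude a coupled LMI that gives up a small part of the margin, and Proposition 7 relies on large link lengths. The number 81 has not been optimized. Whether the seven-joint arm of [1] admits an exact LMI remains open.
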